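# Minimax Rates for Inferring the Mean Coupling of Disordered Ising Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner who sees $M$ equilibrium configurations of one random-bond Ising ferromagnet with $N$ bonds faces both sampling noise and quenched disorder. For a learner that fits a uniform coupling the two variances add, and the second leaves a floor of order $\delta^2/N$. We determine, up to constants, how well any learner can do. Let the bonds be uniform on $[J_0-\delta,J_0+\delta]$, with the degree and the ratios $J_{ij}/T$ bounded. If $M$ and $N$ both exceed a constant multiple of $\log(MN)$, the minimax mean squared error for $J_0$ has order
$$\frac{T^2}{NM}+\frac{T\delta}{N\sqrt M}+\frac{\delta^2}{N^2}.$$
The middle term is the geometric mean of the two variances, so an optimal learner passes below the floor. When $\delta\sqrt M/T\ge\log^2N$ the lower bound holds locally at every temperature, and criticality can improve the error by at most a constant factor. Finally, at fixed disorder strength and with bonds bounded away from zero, order $\log N$ configurations are necessary and sufficient to reach error $O(1/N)$ if the bond density is known only to be symmetric and close to uniform.

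## I. INTRODUCTION

Inverse problems for disordered systems often concern the ensemble rather than the sample. One observes a single specimen and wants a number, such as the mean coupling, on which observers of other specimens would agree. For the couplings of a given specimen, the critical region is known to be especially informative [1, 2]. It is less clear what limits the inference of an ensemble parameter.

Ashraf [3] studied this question through *consensus*, the agreement among students who each fit one uniform coupling to a two-dimensional random-bond Ising model. The consensus variance splits into a sampling term and a disorder term. The first has a Cramér–Rao bound governed by the specific heat. The second equals $\delta^2/3N$ at leading order in $\delta$ and is regarded there as irreducible. The fit also has a bias of order $\delta^2$. That work closes by suggesting that a bias-corrected student could exploit the critical peak of the Fisher information. We ask which of these features belong to the data and which belong to the student.

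Rigorous results on estimating a single Ising parameter usually take the interaction matrix as known up to scale [4, 5]. Yasuda and Obuchi [6] estimate the distribution of hidden couplings in fully connected models, using replica and Plefka approximations. More is known for independent observations. The midrange is optimal for the centre of a uniform law [7], and Gaussian smoothing makes the Fisher information of that law finite [8, 9]. For independent Gaussian noise, that smoothed information already has the geometric-mean scaling found below. In panels of independent units, bias can be made exponentially small in the number of observations per unit [10]. These results do not cover spins whose correlations may span the whole system.

Our central result is that, for uniform bonds and under the conditions of Sec. IV, the best attainable error is
$$\mathrm{MSE}\asymp \frac{T^2}{NM}+\frac{T\delta}{N\sqrt M}+\frac{\delta^2}{N^2}.\tag{1}$$
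Write $V_s=T^2/NM$ and $V_d=\delta^2/N$ for the scales of the two variances. For $1\le\delta\sqrt M/T\le N$, Eq. (1) has order $\sqrt{V_sV_d}$ rather than $V_s+V_d$.

We first construct a student that attains Eq. (1). We then bound the Fisher information of the disorder-averaged data and deduce that no student does better. The same arguments show how the rate depends on the edges of the bond density. Finally, we find how many configurations are needed to remove the bias when that density is not known exactly. The proofs are in the appendices.

## II. MODEL AND DATA

We work on a simple graph with $N\ge2$ bonds, no isolated sites, and maximum degree at most $\Delta$. The periodic square lattice of Ref. [3] has $\Delta=4$ and $N=2L^2$. For a bond $e=\langle ij\rangle$ put $\sigma_e=\sigma_i\sigma_j$. At known inverse temperature $\beta=1/T$, the teacher is
$$P_K(\sigma)\propto\exp\Big(\sum_eK_e\sigma_e\Big),\qquad K_e=\theta+wu_e,\tag{2}$$
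where $\theta=\beta J_0$ and $w=\beta\delta>0$. The $u_e$ are independent, with density $q$ on $[-1,1]$. A student receives $M$ independent configurations from one realization $K$, which it does not observe. The symbol $\mathbb E$ averages over both bonds and configurations.

The reference densities are
$$p_\alpha(u)\propto(1-u^2)^{\alpha-1},\qquad \alpha>0,\quad\alpha\ne2,$$
and we set $a=\min(\alpha,2)$. Uniform disorder is the case $\alpha=1$. Let $\mathcal Q_\alpha$ be the class of even probability densities with $\frac12p_\alpha\le q\le\frac32p_\alpha$.

Throughout we assume $|\theta|+w\le B$ for a fixed $B$. Unless stated otherwise, the positive constants $c,C$, and those implied by $\asymp$, depend only on $\Delta$, $\alpha$ and $B$. For bounded bonds they are therefore uniform over all temperatures above any fixed positive value.

We use three standard facts about the thermal covariances $\Gamma_{ef}=\langle\sigma_e\sigma_f\rangle-\langle\sigma_e\rangle\langle\sigma_f\rangle$. First, the conditional law of $\sigma$ given $\sigma_e$ does not involve $K_e$. Hence
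$$\langle\sigma_e\rangle=\tanh(K_e+h_e),\qquad \Gamma_{ef}=D_{ef}\operatorname{sech}^2(K_e+h_e),\tag{3}$$
with $h_e$ and $D_{ef}$ independent of $K_e$. Second, if all couplings are nonnegative, the Griffiths inequalities [11] give $h_e\ge0$ and $\Gamma_{ef}\ge0$. Third, $\sum_{e,f}\Gamma_{ef}$ is the derivative of $\sum_e\langle\sigma_e\rangle$ under a uniform shift of the couplings. Over any interval of shifts, therefore,
$$\int\sum_{e,f}\Gamma_{ef}(K+y\mathbf 1)\,dy\le2N.\tag{4}$$

## III. CONSENSUS LEARNING FRAMEWORK

### A. Student inference

Our student uses neighbourhood patterns, as in Ref. [3], but does not pool them over sites. As in Besag's coding method [12], fix a set $\mathcal I$ of pairwise nonadjacent sites. A greedy choice gives $|\mathcal I|\ge 2N/[\Delta(\Delta+1)]$. For each $i\in\mathcal I$ choose one incident bond $e(i)=\langle ij\rangle$.

Reading the configurations in order, record $\sigma_i$ in two lists. The first list uses the configurations in which all neighbours of $i$ are $+1$. The second uses those in which $j$ is the only neighbour equal to $-1$.

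Any prescribed assignment to a site and its neighbours has probability at least $p_*=(1+e^{2\Delta B})^{-\Delta-1}$. Put $m=\lfloor p_*M/2\rfloor$. We now use inverse sampling [13]. Let $A_i^\pm$ be the number of entries $\pm1$ that precede the $m$th entry $\mp1$ in the first list. Define $\tilde A_i^\pm$ in the same way from the second list. With $(x)_k$ and $x^{\overline k}$ the falling and rising factorials, set
$$W_i^\pm=\frac{(A_i^\pm)_k\,(\tilde A_i^\mp)_k}{(m^{\overline k})^2},\qquad 
\hat\theta=\frac1{8k}\log\frac{\sum_{i\in\mathcal I}W_i^+}{\sum_{i\in\mathcal I}W_i^-}.\tag{5}$$
The student clips $\hat\theta$ to $[-B,B]$ and reports $\hat J=T\hat\theta$. It reports $0$ if a list is too short or if either sum vanishes. We take $k=1$ for $\alpha>2$, and
$$k=\max\big\{1,\lfloor\min(\sqrt m,\,N^{1/\alpha}/w)\rfloor\big\}\quad\text{for }\alpha<2.\tag{6}$$

With unlimited lists, $W_i^\pm$ is exactly unbiased for $e^{\pm4kK_{e(i)}}$. Its disorder average is $e^{\pm4k\theta}\,\mathbb Ee^{4kwu}$ for every even $q$, so the shape of the disorder cancels in the ratio. For large $k$ the two sums are dominated by the strongest and the weakest bonds, and $\hat\theta$ acts as a smoothed midrange.

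### B. Consensus variance and minimax error

For any student with bias $b$,
$$\mathrm{MSE}=b^2+V_{\rm consensus},\qquad V_{\rm consensus}=V_{\rm samples}+V_{\rm disorder}.$$
A student that ignores its data has perfect consensus, so a lower bound must require it to follow the parameter. For a closed interval $\Theta\subset[-B+w,B-w]$ and a class $\mathcal Q$ of densities, define
$$\mathcal R(\Theta,\mathcal Q)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\,q\in\mathcal Q}\mathbb E(\hat\theta-\theta)^2.$$
The infimum runs over all functions of the $M$ full configurations. The corresponding error for $J_0$ is $T^2\mathcal R$.

## IV. RESULTS

The results are expressed through the rate
$$r=r_1+r_2,\qquad r_1=\frac{(1+w\sqrt M)^a}{NM},\qquad r_2=\frac{w^2}{N^{2/a}}.\tag{7}$$
For uniform disorder, $T^2r$ is the right side of Eq. (1).

### A. Disorder variance and the attainable error

**Theorem 1.** *There is a constant $C_0$ such that, if $\min(M,N)\ge C_0\log(MN)$, the student (5) satisfies*
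$$\mathbb E(\hat\theta-\theta)^2\le Cr$$
*for every $|\theta|\le B-w$ and every $q\in\mathcal Q_\alpha$.*

The proof is in Appendix A and uses no decay of correlations. The bound $CT^2r$ applies separately to the squared bias, the sampling variance and the disorder variance of $\hat J$.

For uniform bonds and $w\sqrt M\ge1$, this bound is smaller than the floor $\delta^2/3N$ by a factor of order $\min(w\sqrt M,N)$. The floor is the variance of the arithmetic mean of the bonds. The edges of the bond histogram fluctuate much less between realizations, and the configurations locate them with increasing precision as $M$ grows.

### B. Fisher information and the critical peak

Let $I(\theta)$ be the Fisher information about $\theta$ in the disorder-averaged law of all $M$ configurations, with $q=p_\alpha$. Define
$$\chi(\theta)=\frac1N\sum_{e,f}\mathbb E|\Gamma_{ef}|\le N.$$
For a ferromagnet, $\beta^2N\chi$ is the disorder average of the Fisher information in Ref. [3], the quantity that peaks at the transition.

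**Theorem 2.** *For every $M\ge1$ and $|\theta|\le B-w$, we have $I(\theta)\le MN\chi(\theta)$ and*
$$I(\theta)\le\frac{CN}{w^2}\Big[w\sqrt M+\log^2\big(2+\chi(\theta)\big)\Big]^{2-a}.\tag{8}$$

The critical peak enters Eq. (8) only through its logarithm, and it drops out once $w\sqrt M\ge\log^2N$. For uniform bonds in that regime, the Cramér–Rao inequality gives, for every student,
$$V_{\rm consensus}\ge c\,[1+b'(J_0)]^2\,\frac{T\delta}{N\sqrt M}.$$

The proof, in Appendix B, realizes a shift of $\theta$ partly by moving bonds and partly by reweighting them. This is the splitting behind the Hellinger–Kantorovich distance [14]. Moving every bond equally gives the bound $MN\chi$. Pure reweighting is the argument of Chayes, Chayes, Fisher and Spencer [15], and its cost is infinite for a uniform density. We move the bonds by a polynomial displacement that is orthogonal to all polynomials of low degree. By Eq. (3), this suppresses the covariances between different bonds exponentially in the degree.

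For $\alpha=1$ and fixed $M$ and $w$, Eq. (8) also shows that the averaged probability of any spin event has $\theta$-derivative $O(\sqrt N\log N)$. Comparing uniform bond distributions directly gives only $O(N)$, a loss noted in Ref. [16].

### C. Mean squared error and the optimal rate

**Theorem 3.** *Let $\Theta$ have length $\ell>0$, and let the density $p_\alpha$ be known to the student.*

*(i) If $\Theta\subset[w,B-w]$, so that all bonds are ferromagnetic, then $\mathcal R(\Theta,\{p_\alpha\})\ge c_\ell\,r$ for every $M\ge1$. Here $c_\ell>0$ may also depend on $\ell$.*

*(ii) If $w\sqrt M\ge\log^2N$ and $\ell\ge\sqrt r$, then $\mathcal R(\Theta,\{p_\alpha\})\ge cr$, with $c$ independent of the length and position of $\Theta$.*

The proof is in Appendix C. Theorem 1 and part (i) establish Eq. (1). In part (ii) the interval may be centred on the critical point and be as narrow as the error scale $\sqrt r$. The lower bound is therefore not caused by unfavourable parameters away from the transition.

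Under the hypotheses of Theorem 1 and part (i), the edge exponent decides how the two variances combine:
$$T^2\mathcal R\asymp\begin{cases}V_s^{\,1-\alpha/2}\,V_d^{\,\alpha/2},&\alpha<2,\quad 1\le w\sqrt M\le N^{1/\alpha},\\[2pt] V_s+V_d,&\alpha>2.\end{cases}$$
The additive law thus has the optimal order for the densities $p_\alpha$ that vanish faster than linearly at their edges.

### D. Bias and the number of configurations

Theorem 1 needs order $\log N$ configurations. This cannot be avoided when the exact shape of the density is unknown.

**Theorem 4.** *Fix $w>0$ and $\Theta=[\theta_-,\theta_+]$ with $w<\theta_-<\theta_+\le B-w$. There are $\gamma\in(0,1)$, $A>1$ and $c>0$, depending only on $\alpha,B,w,\Theta$, such that for every graph and every $M\ge1$,*
$$\mathcal R(\Theta,\mathcal Q_\alpha)\ge c\,(A^MN)^{-(1-\gamma)}.$$
*In particular, $\mathcal R\ge cN^{-1+\gamma/2}$ whenever $M\le\gamma\log N/(2\log A)$.*

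Below this sample size, every bias correction leaves a worst-case error larger than the disorder floor by a power of $N$. At a large enough multiple of $\log N$, Theorem 1 gives error $O(1/N)$, and $o(1/N)$ if $\alpha<2$. Appendix D constructs two symmetric bond laws with different centres that the data cannot reliably distinguish. Its use of duality and analytic continuation is in the spirit of lower bounds for independent mixtures [17].

## V. CONCLUSION AND DISCUSSION

For uniform bonds, the disorder floor of Ref. [3] is a property of the uniform-coupling fit. A student that keeps site-resolved patterns passes below it and reaches the optimal rate (1). The misspecification bias can be removed without knowing the exact shape of a symmetric bond density, at a cost of order $\log N$ configurations. Once $w\sqrt M\ge\log^2N$, the optimal error has the same order at the critical point as elsewhere.

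These statements hold up to constants. We have not optimized the constants and claim no numerical gain at the sizes simulated in Ref. [3]. The optimal constant may still have a minimum near the transition. We have also left open the marginal exponent $\alpha=2$, and whether the bound of Theorem 3(i) is attained for an exactly known density when $M\ll\log N$.

## Appendix A: Error of the student

We prove Theorem 1. Take $C_0$ large enough that $m\ge1$, so that $m\asymp M$ and $k^2\le m$.

### 1. Independence

Extend the data to an infinite sequence of independent configurations from the same teacher, and define $W_i^\pm$ from the infinite lists. These values agree with the student's if each of the four combinations of list and sign occurs at least $m$ times, at every site of $\mathcal I$, among the first $M$ configurations. A binomial variable falls below half its mean $\mu$ with probability at most $e^{-\mu/8}$. Agreement therefore fails with probability at most $4Ne^{-p_*M/8}$, which costs at most $CNe^{-cM}$ in mean squared error. From now on we use the infinite lists.

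Condition on $K$ and on all spins outside $\mathcal I$ in every configuration. The remaining spins are independent. With $H_i=\sum_{e\ni i}K_e$, the two lists at $i$ are i.i.d. sequences with odds $e^{2H_i}$ and $e^{2H_i-4K_{e(i)}}$ in favour of $+1$. These laws do not depend on the conditioned spins, so all lists are independent given $K$.

Distinct sites of $\mathcal I$ share no bonds. The blocks consisting of a site's bonds and its two lists are therefore independent under $\mathbb E$.

### 2. Moments

Let $A$ count the successes before the $m$th failure in trials with odds $o$. Its factorial moments are $\mathbb E(A)_j=m^{\overline j}o^j$. We use the identity
$$(A)_k^2=\sum_{j=0}^k\binom kj^2j!\,(A)_{2k-j}$$
and the bounds
$$\binom kj^2j!\le \frac{k^{2j}}{j!},\qquad m^{\overline{2k-j}}\le m^{-j}m^{\overline{2k}},\qquad m^{\overline{2k}}\le e^{k^2/m}(m^{\overline k})^2.$$
They give
$$\frac{\mathbb E[(A)_k^2]}{[\mathbb E(A)_k]^2}\le\exp\big[(1+o^{-1})k^2/m\big].$$
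All the odds lie in $[e^{-2\Delta B},e^{2\Delta B}]$. Hence $\zeta_i^\pm=W_i^\pm e^{\mp4kK_{e(i)}}$ satisfies
$$\mathbb E[\zeta_i^\pm\mid K]=1,\qquad\mathbb E[(\zeta_i^\pm)^2\mid K]\le e^{Ck^2/m}\le C.\tag{A1}$$

Put $t=4kw$, $\tau=1+t$ and $\Phi(t)=\mathbb Ee^{tu}=\Phi(-t)$. Since $q\asymp p_\alpha$,
$$\Phi(t)\asymp e^t(1+t)^{-\alpha},\qquad \mathbb P(\pm u\ge1-x)\ge c\min(1,x)^\alpha\tag{A2}$$
for all $t,x\ge0$. The variables $Y_i^\pm=\zeta_i^\pm e^{\pm tu_{e(i)}}/\Phi(t)$ have mean one and second moment at most $e^{Ck^2/m}\Phi(2t)/\Phi(t)^2$. Their averages over $\mathcal I$ therefore obey
$$\operatorname{Var}\bar Y^\pm\le\begin{cases}C\tau^\alpha/N,&\alpha<2,\\ C(M^{-1}+w^2)/N,&\alpha>2.\end{cases}\tag{A3}$$
The second line uses $k=1$, $\Phi(t)\ge1$ and $\Phi(2t)\le\cosh8w$.

Before clipping, $\hat\theta-\theta=(\log\bar Y^+-\log\bar Y^-)/8k$. In all cases, including a vanishing sum,
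$$|\hat\theta-\theta|\le\frac{X^++X^-}{8k},\qquad X^\pm=\min\{16Bk,\,|\log\bar Y^\pm|\}.\tag{A4}$$

### 3. Lower tail

We treat the sign $+$ and drop it from the notation; the other sign is identical. For $j\ge1$ consider the independent events
$$\{\zeta_i\ge\tfrac12,\ u_{e(i)}\ge1-j/\tau\},\qquad i\in\mathcal I.$$
Apply the Paley–Zygmund inequality given $K$, using (A1), and then (A2). Each event has probability at least $\pi_j=c\min(1,j/\tau)^\alpha\ge c\tau^{-\alpha}$, and on it $Y_i\ge c\tau^\alpha e^{-j}$. At least $|\mathcal I|\pi_j/2$ of the events occur, except with probability $e^{-|\mathcal I|\pi_j/8}$. For a constant $c_1\in(0,1)$, therefore,
$$\mathbb P(\bar Y<c_1e^{-j})\le\exp\big[-cN\min(1,j/\tau)^\alpha\big].\tag{A5}$$
On the event $\bar Y\ge c_1/e$ we have $X^2\le C(\bar Y-1)^2$, which is controlled by (A3).

Suppose $\alpha>2$. Then $\tau\le1+4B$, so the complementary event has probability at most $e^{-cN}$. Equations (A3) and (A4) bound the mean squared error by $Cr_1+Ce^{-cN}$.

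Suppose $\alpha<2$. Then Eq. (6) gives $\tau^\alpha\le CN$. Split the complementary event at the levels $c_1e^{-j}$ for integers $j$. By (A5),
$$\mathbb E[X^2;\bar Y<c_1/e]\le C\sum_{1\le j<\tau}j^2e^{-cNj^\alpha/\tau^\alpha}+Ck^2e^{-cN}\le\frac{C\tau^\alpha}N+Ck^2e^{-cN}.$$
The mean squared error is thus at most $C\tau^\alpha/(Nk^2)+Ce^{-cN}$. If $\sqrt m\le N^{1/\alpha}/w$, then $k\asymp\sqrt M$ and the first term is at most $Cr_1$. Otherwise $k\ge N^{1/\alpha}/2w$, and the first term is at most $C/k^2\le Cr_2$.

Finally, $e^{-cN}+Ne^{-cM}\le C/NM\le Cr$ when $C_0$ is large. ∎

## Appendix B: Bound on the Fisher information

We prove Theorem 2. Here $u$ has density $p=p_\alpha$, and $\|\cdot\|$ is the norm of $L^2(p)$.

### 1. Moving and reweighting the bonds

Let $v$ be an even polynomial with $v(\pm1)=1$, and put $s=-[(1-v)p]'/p$. Writing $1-v=(1-u^2)R$ gives $s=2\alpha uR-(1-u^2)R'$. Thus $s$ is an odd polynomial of lower degree than $v$. Since $(1-v)p$ vanishes at $\pm1$, every smooth $F$ satisfies
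$$\mathbb EF'=\mathbb E[vF']+\mathbb E[sF].\tag{B1}$$

For a function $g$ of the data let $G(K)=\mathbb E[g\mid K]$. Then $\partial_\theta\mathbb Eg=\sum_e\mathbb E\,\partial_eG$, where
$$\partial_eG=\mathbb E[gZ_e\mid K],\qquad Z_e=\sum_{\mu=1}^M\big(\sigma_e^{(\mu)}-\langle\sigma_e\rangle\big).$$
Applying (B1) to each $u_e$ gives $\partial_\theta\mathbb Eg=\mathbb E[g\,\Xi]$, with
$$\Xi=\frac1w\sum_es(u_e)+\sum_ev(u_e)Z_e.$$
The score of the data is therefore the conditional expectation of $\Xi$ given the data, and $I\le\mathbb E\,\Xi^2$. Since $\mathbb E[Z_e\mid K]=0$ and $\mathbb Es=0$,
$$I\le\frac{N\|s\|^2}{w^2}+M\sum_{e,f}\mathbb E[v(u_e)v(u_f)\Gamma_{ef}].\tag{B2}$$
The choice $v=1$ proves $I\le MN\chi$.

### 2. Choice of the displacement

Let $Q_l$ be the orthonormal polynomials of $p$, with $Q_l(1)>0$. They are multiples of the Gegenbauer polynomials $C_l^\lambda$ with $\lambda=\alpha-\frac12$, which satisfy [18]
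$$C_l^\lambda(1)=\frac{(2\lambda)^{\overline l}}{l!},\qquad \mathbb E(C_l^\lambda)^2=\frac{\lambda\,C_l^\lambda(1)}{l+\lambda},\qquad (C_l^\lambda-C_{l-2}^\lambda)'=2(l-1+\lambda)C_{l-1}^\lambda.$$
The last identity gives $\mathbb E(C_l^\lambda)'=2\lambda$ for odd $l$. For $l\ge1$ it follows, with the case $\lambda=0$ obtained by continuity, that
$$Q_l(1)^2=\frac{(2l+2\alpha-1)(2\alpha)^{\overline{l-1}}}{l!}\asymp l^{2\alpha-1},\qquad \mathbb EQ_l'=\frac{2l+2\alpha-1}{Q_l(1)}\quad(l\text{ odd}).$$

For even $j\ge2$ take $v_j=Q_j/Q_j(1)$, and let $s_j$ be the associated polynomial. For $l<j$, Eq. (B1) and orthogonality give $\mathbb E[s_jQ_l]=\mathbb EQ_l'$. Since $s_j$ is odd and has degree below $j$,
$$\|s_j\|^2=\sum_{l<j,\ l\text{ odd}}(\mathbb EQ_l')^2\le C\sum_{l=1}^{j}l^{3-2\alpha}\le Cj^{4-2a}.$$
For an integer $n\ge1$, let $v$ be the average of $v_{2n},v_{2n+2},\dots,v_{4n-2}$. Then $s$ is the corresponding average of the $s_j$. The polynomial $v$ is orthogonal to all polynomials of degree at most $n$. Orthogonality of the $v_j$, and the triangle inequality for the $s_j$, give
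$$\|v\|^2\le Cn^{-2\alpha}\le Cn^{-2a},\qquad\|s\|^2\le Cn^{4-2a}.\tag{B3}$$

### 3. Suppression of the covariances

We use Bernstein's theorem [19]. If a function is analytic and bounded by $H$ inside the ellipse with foci $\pm1$ and semiaxis sum $\rho>1$, then on $[-1,1]$ it is within $2H\rho^{-n}/(\rho-1)$ of a polynomial of degree $n$.

Fix $\rho\in(1,2]$ with $B(\rho-\rho^{-1})\le\pi/2$. Inside the ellipse, $|\operatorname{Im}wu|\le\pi/4$. For real $x,x'$ and $|y|\le\pi/4$,
$$|\cosh(x+iy)|^2\ge\tfrac12\cosh^2x,\qquad \operatorname{sech}^2x\le e^{2|x-x'|}\operatorname{sech}^2x'.$$
The function $u\mapsto\operatorname{sech}^2(\theta+h_e+wu)$ is thus bounded in the ellipse by $C$ times its minimum on $[-1,1]$, uniformly in $h_e$.

Let $\mathbb E_e$ average over $u_e$ alone. The approximating polynomial is orthogonal to $v$, so Eq. (3) yields, for $e\ne f$,
$$\big|\mathbb E_e[v(u_e)\Gamma_{ef}]\big|\le C\rho^{-n}\|v\|\,\mathbb E_e|\Gamma_{ef}|.$$
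By Eq. (3) with $e$ and $f$ exchanged, varying $u_f$ changes $|\Gamma_{ef}|$ by a factor of at most $e^{4B}$. Multiplying by $|v(u_f)|$ and averaging therefore gives
$$\big|\mathbb E[v(u_e)v(u_f)\Gamma_{ef}]\big|\le C\rho^{-n}\|v\|^2\,\mathbb E|\Gamma_{ef}|.$$
Since $\Gamma_{ee}\le1$, Eqs. (B2) and (B3) imply
$$I\le CN\Big[\frac{n^{4-2a}}{w^2}+Mn^{-2a}(1+\rho^{-n}\chi)\Big].$$
Take the least integer $n$ with $n^2\ge w\sqrt M$ and $\rho^n\ge2+\chi$. Then $M\le n^4/w^2$ and $n^2\le C[w\sqrt M+\log^2(2+\chi)]$, which proves Eq. (8). ∎

## Appendix C: Lower bounds on the mean squared error

We prove Theorem 3 by bounding $\mathcal R$ below by $r_1$ and by $r_2$ separately.

**The term $r_1$.** Use the cosine-squared prior $\varpi\le2/\ell$ on $\Theta$, whose Fisher information is $4\pi^2/\ell^2$. The van Trees inequality [20] states that
$$\mathcal R\ge\Big[\int_\Theta I\varpi\,d\theta+\frac{4\pi^2}{\ell^2}\Big]^{-1}.\tag{C1}$$

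In part (ii), Eq. (8) and $\chi\le N$ give $I\le CNM(w\sqrt M)^{-a}\le C/r_1$. Also $\ell^{-2}\le1/r_1$. Hence $\mathcal R\ge cr_1$.

In part (i), the Griffiths inequalities and Eq. (4) give $\int\chi\varpi\le4/\ell$. If $w\sqrt M\le1$, use $I\le MN\chi$. Otherwise use Eq. (8) together with $\log^{4-2a}(2+\chi)\le C(1+\chi)$. In both cases $\int I\varpi\le C_\ell/r_1$. Since $r_1\le(1+B)^2$, Eq. (C1) gives $\mathcal R\ge c_\ell r_1$.

**The term $r_2$.** We use the two-point bound: if two admissible data laws have parameters $\varepsilon$ apart and total variation distance at most $\frac12$, then
$$\mathcal R\ge\varepsilon^2/8.\tag{C2}$$
This follows by integrating $(\hat\theta-\theta_0)^2+(\hat\theta-\theta_1)^2\ge\varepsilon^2/2$ against the minimum of the two laws.

For $0<y\le\frac14$, separate the points within $2y$ of $\pm1$ and apply the mean value theorem elsewhere. This gives
$$\int\Big(\sqrt{p_\alpha(u)}-\sqrt{p_\alpha(u-y)}\Big)^2du\le Cy^\alpha+Cy^2\int_y^2x^{\alpha-3}dx\le Cy^a.$$
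Squared Hellinger distance is subadditive over products. The laws of $K$ at $\theta$ and $\theta+wy$ are therefore within $(CNy^a)^{1/2}$ in total variation, and so are the laws of the data.

Take $y=cN^{-1/a}$ with $c$ small. Both parameters fit in $\Theta$: in part (ii) because $\ell\ge\sqrt{r_2}$, and in part (i) after decreasing $c$ according to $\ell$. Equation (C2) now gives the required multiple of $r_2$. ∎

## Appendix D: Symmetric bond laws that the data cannot distinguish

We prove Theorem 4. Constants may now depend on $w$ and $\Theta$, and $u$ has density $p_\alpha$. Put
$$\kappa=\min\{(\theta_--w)/4,\ (\theta_+-\theta_-)/2\}$$
and let $0<\varepsilon\le\kappa$. Let $\mathcal H$ be the real vector space of functions $f(x)$ that are bounded analytic functions of $z=e^{-2x}$ on $|z|<e^{-2\kappa}$ and are real for real $z$. Write $\|f\|_{\mathcal H}$ for the supremum norm.

### 1. A symmetric perturbation that imitates a shift

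For $f\in\mathcal H$ define
$$F(x)=f(\theta_-+x)+f(\theta_--x)-2\,\mathbb Ef(\theta_-+wu),$$
$$\Lambda(f)=\varepsilon^{-1}\,\mathbb E\big[f(\theta_-+\varepsilon+wu)-f(\theta_-+wu)\big],$$
and put $\|F\|_1=\mathbb E|F(wu)|$. The function $F$ is analytic and bounded by $4\|f\|_{\mathcal H}$ on the rectangle
$$\Omega=\{|\operatorname{Re}x|<w+3\kappa,\ |\operatorname{Im}x|<\pi\}.$$
On $S_0=[-w/2,w/2]$, Cauchy's estimate gives $|F'|\le C\|f\|_{\mathcal H}$, and the density of $wu$ is bounded below. Hence
$$\sup_{S_0}|F|^2\le C\|F\|_1\|f\|_{\mathcal H}.$$

The two-constants theorem [21] states that
$$|F(x)|\le(\sup\nolimits_{S_0}|F|)^{\omega(x)}(\sup\nolimits_\Omega|F|)^{1-\omega(x)},$$
where $\omega$ is the harmonic measure of $S_0$ in $\Omega\setminus S_0$. On the compact segment $S_1=\{\operatorname{Re}x=w+2\kappa,\ |\operatorname{Im}x|\le\pi/2\}$, the function $\omega$ has a positive minimum, which we call $2\gamma$. Thus
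$$\sup_{S_1}|F|\le C\|F\|_1^\gamma\|f\|_{\mathcal H}^{1-\gamma}.$$

Expand $f(\theta_-+x)=\sum_{l\ge0}b_le^{-2lx}$. For $l\ge1$ the coefficient of $e^{2lx}$ in $F$ is $b_l$. Integrating along $S_1$ gives $|b_l|\le e^{-2l(w+2\kappa)}\sup_{S_1}|F|$. It follows that $|f'(\theta_-+x)|\le C\sup_{S_1}|F|$ for real $|x|\le w+\kappa$. By the mean value theorem and Young's inequality,
$$|\Lambda(f)|\le C\|F\|_1^\gamma\|f\|_{\mathcal H}^{1-\gamma}\le\frac{\|F\|_1}{8\varepsilon}+C\varepsilon^{\gamma/(1-\gamma)}\|f\|_{\mathcal H}.$$

The right side is a norm on $L^1(p_\alpha)\oplus\mathcal H$. Extend the functional $(F,f)\mapsto\Lambda(f)$ to this whole space by the Hahn–Banach theorem. We obtain a function $\psi$ with $|\psi|\le1/(8\varepsilon)$ such that, for all $f\in\mathcal H$,
$$\big|\Lambda(f)-\mathbb E[\psi(u)F(wu)]\big|\le C\varepsilon^{\gamma/(1-\gamma)}\|f\|_{\mathcal H}.$$
Put $\varphi(u)=\psi(u)+\psi(-u)-2\mathbb E\psi$, so that $\mathbb E[\psi(u)F(wu)]=\mathbb E[\varphi(u)f(\theta_-+wu)]$. The function $\varphi$ is even, has mean zero and satisfies $|\varepsilon\varphi|\le\frac12$. Hence $q=(1+\varepsilon\varphi)p_\alpha$ belongs to $\mathcal Q_\alpha$.

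For $y\in[0,\kappa]$, let $\nu_0$ be the bond law with centre $\theta_-+y+\varepsilon$ and shape $p_\alpha$. Let $\nu_1$ have centre $\theta_-+y$ and shape $q$. Both centres lie in $\Theta$. The map $f\mapsto f(\cdot+y)$ does not increase the norm of $\mathcal H$, so for every such $y$,
$$\Big|\int f\,d(\nu_1-\nu_0)\Big|\le C\varepsilon^{1/(1-\gamma)}\|f\|_{\mathcal H}.\tag{D1}$$

### 2. Comparison of the data

Give the bonds the i.i.d. law $\nu_\lambda=(1-\lambda)\nu_0+\lambda\nu_1$ for $0\le\lambda\le1$, and write $\mathbb E_\lambda$ for the resulting expectation. All couplings lie in $[0,B]$.

Suppose that $\sigma_e=-1$ in exactly $j$ of the $M$ configurations. By Eq. (3), replacing $K_e$ with $x$ multiplies the likelihood of the data by
$$R_e(x)=\Big(\frac z{z_e}\Big)^j\Big(\frac{1+e^{-2h_e}z_e}{1+e^{-2h_e}z}\Big)^M,\qquad z=e^{-2x},\quad z_e=e^{-2K_e}.$$
Because $h_e\ge0$, we have $R_e\in\mathcal H$ and $\|R_e\|_{\mathcal H}\le A_0^M$, where $A_0=2e^{2B}/(1-e^{-2\kappa})$.

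Define $\xi_e=\int R_e\,d(\nu_1-\nu_0)$. Given $K$, this variable has mean zero and depends only on the $M$ values of $\sigma_e$. By (D1),
$$|\xi_e|\le\eta\equiv CA_0^M\varepsilon^{1/(1-\gamma)}.$$
Differentiating the product measure shows that, for any function $g$ of the data,
$$\frac d{d\lambda}\mathbb E_\lambda g=\mathbb E_\lambda\Big[g\sum_e\xi_e\Big].$$

Given $K$, the joint law of $(\sigma_e,\sigma_f)$ differs from the product of its marginals by $\Gamma_{ef}$ in $\ell^1$ norm. This also holds for $e=f$. For $M$ independent copies the difference is at most $M\Gamma_{ef}$. Hence $|\mathbb E[\xi_e\xi_f\mid K]|\le\eta^2M\Gamma_{ef}$. For $|g|\le1$, the Cauchy–Schwarz inequality gives
$$|\mathbb E_1g-\mathbb E_0g|^2\le\eta^2M\int_0^1\mathbb E_\lambda\sum_{e,f}\Gamma_{ef}\,d\lambda.$$

By Eq. (4) and Fubini's theorem, some $y\in[0,\kappa]$ makes the last integral at most $2N/\kappa$. Set $A=2A_0^2$ and $\varepsilon=c(A^MN)^{-(1-\gamma)/2}$ with $c$ small. Since $M\le2^M$, the right side is then at most $1$. The two data laws are thus within $\frac12$ in total variation, while their centres differ by $\varepsilon$. Equation (C2) completes the proof. ∎
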